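\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\her}{\mathsf{H}}

\begin{document}

\begin{frontmatter}

\title{Stabilizing stochastic linear systems with sublogarithmically many policy updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discount method of Zhang and Jia computes a stabilizing gain for a mean-square stabilizable It\^o system with state- and control-dependent noise. It can take a number of discount updates proportional to a normalized optimal cost $\kappa$, and each update requires policy iteration to be run to convergence. We replace the scalar discount by a matrix and follow the resulting Riccati solution by power series. In exact arithmetic, the new method needs $O(\log\kappa/\log\log\kappa)$ discount updates and $O(L/\log L)$ policy updates in all, where $L=\log_2(\mu\kappa)$ and $\mu$ measures the scale of the data. Each policy update is followed by $O(L^2)$ Lyapunov equations with one common operator. The constants do not depend on the dimension. The same bounds hold for unknown system matrices, given exact second moments that satisfy a rank condition. We also show that the order $L/\log L$ is optimal, in the worst case over systems of dimension at most $L$, among methods whose steps are rational maps of polynomial degree chosen from polynomially many alternatives.
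\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Policy iteration (PI) is a basic tool of reinforcement learning for stochastic linear quadratic (SLQ) control. It solves the infinite-horizon problem with partial knowledge of the system matrices \cite{Li22} or with none \cite{Zhang23}, provided that it starts from a mean-square stabilizer. Zhang and Jia \cite{ZJ} showed how to compute such a stabilizer by solving SLQ problems with a decreasing discount factor. Their main theorem bounds the number of discount updates by a quantity linear in the initial discount $\alpha_0$ and in the optimal cost $J^*$. The bound is large for systems that are hard to stabilize, and it does not count the PI steps between two updates.

This paper asks how many updates are really needed. Our method rests on two observations. First, a discount is the effect of a fictitious input that acts on every state coordinate. If this input is penalized and chosen optimally, the discount becomes the matrix $\sigma P$, where $P$ is the value matrix and $1/\sigma$ is the penalty. Second, $P$ extends holomorphically to complex weights with positive real part, with a bound that involves neither the dimension nor a stability margin. Hence $\sigma$ can be divided by an arbitrary factor $b$ by summing a Taylor series, and all coefficients of this series are found by evaluating a single policy.

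The discount method was developed for deterministic systems by Lamperski \cite{Lam}, Perdomo et al.\ \cite{PUS} and Zhao et al.\ \cite{ZFY}, among others. For It\^o systems the closest works besides \cite{ZJ} are two recent papers. Cao et al.\ \cite{CWC} use one PI step per discount update, and their iteration bound is linear in an assumed uniform bound on the value matrices. Handwerker et al.\ \cite{Han} prove finite termination of a homotopy initialization for stochastic games. With a known model, one can also solve the linear matrix inequality of \cite{RZ} by an interior-point method. The standard bound on the number of Newton systems is then logarithmic in the conditioning and grows with the square root of the matrix size \cite{NN}.

Several of our tools have precedents. Zhang et al.\ \cite{ZFCW} avoid an initial stabilizer by a different homotopy, which starts from a deterministic Riccati equation. Continuation by power series with one factorization per step is used in linear programming \cite{MAR} and in mechanics \cite{Coc}. Solutions with positive real part of complex quadratic matrix equations are studied in \cite{HRS}. Lower bounds that compare algebraic degree or the number of oscillations with the depth of a computation appear in \cite{Kung,Mul,Tel}.

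Our results concern stabilizable systems and exact arithmetic. Let $\kappa$, $\mu$ and $L=\log_2(\mu\kappa)$ be as in \eqref{eq:par} below. The number $\kappa$ never exceeds the iteration bound of \cite{ZJ}.
\begin{itemize}
\item We compute a stabilizer, with cost within any prescribed factor $\zeta>1$ of the optimum, using $O(\log\kappa/\log\log\kappa)$ discount updates and $O(L/\log L)$ policy updates. Each policy is evaluated on $O(L^2)$ right-hand sides. Another choice of parameters gives $O(L)$ policy updates and $O(L^2)$ Lyapunov equations altogether (Theorem \ref{thm:main}).
\item The same iterates can be computed from one batch of exact second-moment data that satisfies a rank condition (Theorem \ref{thm:free}).
\item There are systems of dimension $O(L)$ with bounded coefficients on which every rational method of degree $d$, in the sense of Definition \ref{def:method}, needs $\Omega(L/\log d)$ rounds in the worst case. Our algorithm attains this order when $d\ge\max\{L,n,m\}^4$, where $n$ and $m$ are the state and input dimensions (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}).
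\end{itemize}

Section \ref{sec2} introduces the matrix discount and studies its Riccati equation for complex weights. Section \ref{sec3} gives the algorithm, first for a known and then for an unknown model. Section \ref{sec4} contains two examples. The first shows that the rule of \cite{ZJ} can take order $\kappa$ updates, and the second yields the general lower bound.

\textbf{Notation} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbol $\top$ is transposition without conjugation, and $\her$ is conjugate transposition. The sets $\Sy^n$, $\Sy^n_+$ and $\Sy^n_{\mathbb C}$ consist of the real symmetric, real positive definite and complex symmetric $n\times n$ matrices. For $P\in\Sy^n_{\mathbb C}$, the entrywise real part $\re P$ equals the Hermitian part $(P+P^\her)/2$. The smallest and largest eigenvalues are $\lambda_1$ and $\lambda_n$, and $\preceq$ is the semidefinite order. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ are absolute.

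\section{Problem formulation and preliminaries}\label{sec2}

\noindent\textbf{A. Problem formulation}

Let $W$ be a standard scalar Brownian motion. The system $[A,C;B,D]$ is
\begin{equation}\label{eq:sys}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,
\end{equation}
with real matrices $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$. The initial state is independent of $W$, and $\Sigma_0=\E X(0)X(0)^\top\succ0$. We fix weights $Q\in\Sy^n_+$ and $R\in\Sy^m_+$ for the cost $\E\int_0^\infty(X^\top QX+u^\top Ru)\,dt$, and put $q=\lambda_1(Q)$.

\medskip\noindent\textbf{B. Mean-square stabilizers}

\begin{defi}
A gain $K\in\mathbb R^{m\times n}$ is a stabilizer if, under $u=KX$, every solution of \eqref{eq:sys} satisfies $\E|X(t)|^2\to0$. The system is stabilizable if it has a stabilizer.
\end{defi}

For an $m\times n$ matrix $K$ and an $n\times n$ matrix $\Gamma$, define
\[
\cL_{K,\Gamma}(V)=(A+BK-\Gamma)^\top V+V(A+BK-\Gamma)+(C+DK)^\top V(C+DK).
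\]

\begin{lem}[{\cite[Theorem 1]{RZ}}]\label{lem:lyap}
A gain $K$ is a stabilizer if and only if $\cL_{K,0}(P)\prec0$ for some $P\in\Sy^n_+$. In that case $\cL_{K,0}$ is invertible on $\Sy^n$, and $\cL_{K,0}(V)\preceq0$ implies $V\succeq0$.
\end{lem}

By It\^o's formula, the decay of $\E|X(t)|^2$ under a stabilizer is then exponential. The following assumption is in force throughout.

\begin{assum}\label{ass}
The system \eqref{eq:sys} is stabilizable, and $\alpha_0>0$ is a number with $A+A^\top+C^\top C\preceq2\alpha_0I$.
\end{assum}

The cost of a stabilizer $K$ is $\Tr(P_K\Sigma_0)$, where $\cL_{K,0}(P_K)+Q+K^\top RK=0$. There is an optimal stabilizer $K^*$, and $P^*:=P_{K^*}\preceq P_K$ for every stabilizer $K$ \cite{RZ,SY}. Put $J^*=\Tr(P^*\Sigma_0)$.

Fix $\zeta>1$. Theorem 3.1 of \cite{ZJ} assumes $2\alpha_0>\lambda_n(A+A^\top)+\|C\|^2$, which implies our matrix inequality, and bounds the number of discount updates by
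\begin{equation}\label{eq:NZJ}
N_{\rm ZJ}=\Big\lceil\frac{2\alpha_0J^*}{\lambda_1(\Sigma_0)\,q}\cdot\frac{\zeta}{\zeta-1}\Big\rceil .
\end{equation}
Our bounds are expressed through
\begin{equation}\label{eq:par}
\begin{aligned}
&\delta=\frac{\zeta-1}{3\zeta},\qquad
\kappa=\max\Big\{1,\ \frac{2\alpha_0\|P^*\|}{q}\cdot\frac{\zeta}{\zeta-1}\Big\},\qquad L=\log_2(\mu\kappa),\\
&\mu=\max\big\{\alpha_0,\ \alpha_0^{-1},\ \delta^{-1},\ \|A\|,\|B\|,\|C\|,\|D\|,\|Q\|,\|Q^{-1}\|,\|R^{-1}\|\big\}.
\end{aligned}
\end{equation}
Note that $\delta<1/3$ and $\mu>3$. Since $J^*\ge\lambda_1(\Sigma_0)\|P^*\|$, we have $\kappa\le N_{\rm ZJ}$. The algorithms will use neither $\kappa$ nor $\mu$.

\medskip\noindent\textbf{C. The SLQ problem with a matrix discount}

For $P\in\Sy^n_{\mathbb C}$ put $M(P)=B^\top P+D^\top PC$ and $H(P)=D^\top PD$. If $\re P\succeq0$, then $R+H(P)$ has positive definite Hermitian part, so we may define
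\[
\mathsf K(P)=-(R+H(P))^{-1}M(P),\qquad
\cR(P)=A^\top P+PA+C^\top PC+M(P)^\top\mathsf K(P).
\]
Add a fictitious input $v\in\mathbb R^n$ to the drift of \eqref{eq:sys}, and take the running cost $X^\top SX+u^\top Ru+\sigma^{-1}|v|^2$. The Riccati equation of this problem is
\begin{equation}\label{eq:are}
\cR(P)-\sigma P^2+S=0,
\end{equation}
and the associated feedback is $u=\mathsf K(P)X$, $v=-\sigma PX$. Thus $A-\sigma P$ takes the place of the matrix $A-\alpha I$ in \cite{ZJ}. Direct differentiation shows that
\begin{equation}\label{eq:der}
\text{the derivative of }P\mapsto\cR(P)-\sigma P^2\text{ at }P\text{ is }\cL_{\mathsf K(P),\sigma P}.
\end{equation}

We need \eqref{eq:are} for complex weights. Call $(\sigma,S)\in\mathbb C\times\Sy^n_{\mathbb C}$ \emph{admissible} if $\re\sigma>0$ and $\re S\succ0$. Call a solution $P\in\Sy^n_{\mathbb C}$ \emph{positive} if $\re P\succ0$.

\begin{lem}\label{lem:complex}
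Let $(\sigma,S)$ be admissible and let $P$ be a positive solution of \eqref{eq:are}. Then:
\begin{itemize}
\item[(a)] $\cL_{\mathsf K(P),\sigma P}$ is invertible on $\Sy^n_{\mathbb C}$;
\item[(b)] $P$ is the only positive solution;
\item[(c)] $\displaystyle\|P\|\le\frac{\|S\|^2}{2\alpha_0\lambda_1(\re S)}+\frac{2\alpha_0}{\re\sigma}$;
\item[(d)] if $\sigma,S,P$ are real and $S\preceq cQ$ with $c\ge1$, then $P\preceq cP^*$.
\end{itemize}
\end{lem}

\begin{proof}
Put $K=\mathsf K(P)$, $\Gamma=\sigma P$, $F=A+BK-\Gamma$ and $G=C+DK$. For any complex pair $(K',\Gamma')$, define $F'$ and $G'$ in the same way. Then
\begin{equation}\label{eq:mixed}
F'^\top P+PF+G'^\top PG+S+K'^\top RK+\sigma^{-1}\Gamma'^\top\Gamma=0 .
\end{equation}
Indeed, the terms containing $K'$ add up to $K'^\top[M(P)+(R+H(P))K]=0$. Those containing $\Gamma'$ add up to $\Gamma'^\top(\sigma^{-1}\Gamma-P)=0$. The remaining terms form the left side of \eqref{eq:are}.

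Take $(K',\Gamma')=(\overline K,\overline\Gamma)$ and pass to Hermitian parts:
\begin{equation}\label{eq:herm}
F^\her(\re P)+(\re P)F+G^\her(\re P)G=-\re S-K^\her RK-\re(\sigma^{-1})\Gamma^\her\Gamma\prec0 .
\end{equation}
Let $X$ solve $dX=FX\,dt+GX\,dW$ with $X(0)=x\in\mathbb C^n$. By \eqref{eq:herm} and It\^o's formula for $X^\her(\re P)X$, the function $\E|X(t)|^2$ decays exponentially for every $x$. We call a pair with this property \emph{stable}. Integration gives
\begin{equation}\label{eq:energy}
x^\her(\re P)x=\E\int_0^\infty\big[X^\her(\re S)X+(KX)^\her R\,KX+\re(\sigma^{-1})|\Gamma X|^2\big]dt .
\end{equation}
Let $(K',\Gamma')$ be any stable pair, and let $X'$ be its trajectory from $y\in\mathbb C^n$, driven by the same $W$. It\^o's formula for $X'^\top PX$ and \eqref{eq:mixed} give
\begin{equation}\label{eq:bil}
y^\top Px=\E\int_0^\infty\big[X'^\top SX+(K'X')^\top R\,KX+\sigma^{-1}(\Gamma'X')^\top\Gamma X\big]dt .
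\end{equation}

(a) If $\cL_{K,\Gamma}(V)=0$, then $\E[X(t)^\top VX(t)]$ is constant and tends to zero. So $x^\top Vx=0$ for all $x$, and the symmetric matrix $V$ vanishes.

(b) Let $P'$ be another positive solution and take $(K',\Gamma')=(\mathsf K(P'),\sigma P')$. The right side of \eqref{eq:bil} is symmetric in the primed and unprimed quantities. Hence $y^\top Px=x^\top P'y$ for all $x,y$, that is, $P=P'$.

(c) Take $(K',\Gamma')=(0,2\alpha_0I)$. Assumption \ref{ass} gives $\E|X'(t)|^2\le e^{-2\alpha_0t}|y|^2$, so this pair is stable. Put
\[
\beta=\frac{\|S\|^2}{\lambda_1(\re S)}+\frac{4\alpha_0^2}{\re\sigma}.
\]
Since $|\sigma|^2\re(\sigma^{-1})=\re\sigma$, the modulus of the integrand in \eqref{eq:bil} is at most
\[
|X'|\Big(\|S\||X|+\frac{2\alpha_0}{|\sigma|}|\Gamma X|\Big)
\le\sqrt\beta\,|X'|\Big(\lambda_1(\re S)|X|^2+\re(\sigma^{-1})|\Gamma X|^2\Big)^{1/2}.
\]
For unit vectors $x,y$, the Cauchy--Schwarz inequality and \eqref{eq:energy} yield $|y^\top Px|^2\le\beta\|P\|/(2\alpha_0)$. Maximizing over $x$ and $y$ gives $\|P\|\le\beta/(2\alpha_0)$.

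(d) Take $(K',\Gamma')=(K^*,0)$ and $y=x\in\mathbb R^n$. By \eqref{eq:bil}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, $x^\top Px\le(c\,x^\top P^*x)^{1/2}(x^\top Px)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:holo}
Let $(\sigma(z),S(z))$ be holomorphic and admissible for $|z|<1$. If \eqref{eq:are} has a positive solution at $z=0$, then it has a positive solution $P(z)$ for every $|z|<1$, and $P(\cdot)$ is holomorphic.
\end{lem}

\begin{proof}
Let $U$ be the set of points of the disc at which a positive solution exists. By \eqref{eq:der}, Lemma \ref{lem:complex}(a),(b) and the holomorphic implicit function theorem, $U$ is open and $P(\cdot)$ is holomorphic on $U$.

Suppose that $z_i\in U$ converge to a point $z$ of the disc. By Lemma \ref{lem:complex}(c), a subsequence of $P(z_i)$ converges to a matrix $P$ with $\re P\succeq0$. By continuity, $P$ solves \eqref{eq:are} at $z$. The algebraic identity \eqref{eq:herm} therefore holds for $P$. If $(\re P)x=0$ for some $x\ne0$, it gives $(Gx)^\her(\re P)Gx<0$, which is impossible. So $z\in U$. Thus $U$ is nonempty, open and closed in the disc, and it is the whole disc.
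\end{proof}

\section{Stabilizing linear systems via a matrix discount}\label{sec3}

\noindent\textbf{A. Known model}

The algorithm maintains $P\succ0$ and $\sigma>0$, and it \emph{defines} the state weight by $S=\sigma P^2-\cR(P)$. In this way \eqref{eq:are} always holds exactly, and truncation errors appear only in $S$. The algorithm first brings $S$ close to $Q$ and then decreases $\sigma$. A starting point is available in closed form.

\begin{lem}\label{lem:start}
Let $P_0=\alpha_0^{-1}\|Q\|I$, $\sigma_0=3\alpha_0^2/\|Q\|$ and $S_0=\sigma_0P_0^2-\cR(P_0)$. Then
\[
S_0\succeq Q,\qquad\|S_0\|\le2\mu^9,\qquad3\mu^{-3}\le\sigma_0\le\mu^4 .
\]
\end{lem}

\begin{proof}
We have $\sigma_0P_0^2=3\|Q\|I$ and $\cR(P_0)\preceq\alpha_0^{-1}\|Q\|(A+A^\top+C^\top C)\preceq2\|Q\|I$. Hence $S_0\succeq Q$. Next, $\|P_0\|\le\mu^2$, and $\|M(V)\|\le\frac43\mu^2\|V\|$ for all $V$. So $\|S_0\|\le3\mu+\frac53\mu^4+\frac{16}9\mu^9\le2\mu^9$. The bounds on $\sigma_0$ hold because $\alpha_0$ and $\|Q\|$ lie in $[\mu^{-1},\mu]$.
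\end{proof}

We now describe one iteration. Let $\chi\in\{0,1\}$ indicate whether the discount is to be updated, and consider the weights
\begin{equation}\label{eq:path}
\sigma(z)=(1-\chi z)\sigma,\qquad S(z)=Q+(1-z)(S-Q).
\end{equation}
At $z=1-1/b$ they equal
\begin{equation}\label{eq:target}
\sigma_+=\sigma/b^{\chi},\qquad S_+=Q+(S-Q)/b .
\end{equation}

\begin{lem}\label{lem:taylor}
Let $P\in\Sy^n_+$ and $\sigma>0$, and suppose that $S=\sigma P^2-\cR(P)\succeq(1-\delta/2)Q$. Then $\re S(z)\succeq\frac23Q$ for $|z|<1$, and on this disc equation \eqref{eq:are} with the weights \eqref{eq:path} has a positive solution $P(z)=\sum_{i\ge0}P^{(i)}z^i$. Its coefficients are real, and $P^{(0)}=P$. With $K=\mathsf K(P)$, they are determined for $i\ge1$ by
\begin{align}
&\cL_{K,\sigma P}(P^{(i)})+\Lambda^{(i)}=0,\label{eq:rec1}\\
&\Lambda^{(i)}=\sum_{h=1}^{i-1}\Big(E^{(h)\top}K^{(i-h)}-\sigma P^{(h)}P^{(i-h)}\Big)
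+\chi\sigma\sum_{h=0}^{i-1}P^{(h)}P^{(i-1-h)}-\mathbf 1_{\{i=1\}}(S-Q),\label{eq:rec2}\\
&E^{(i)}=M(P^{(i)})+H(P^{(i)})K,\label{eq:rec3}\\
&K^{(i)}=-(R+H(P))^{-1}\Big(E^{(i)}+\sum_{h=1}^{i-1}H(P^{(h)})K^{(i-h)}\Big).\label{eq:rec4}
\end{align}
\end{lem}

\begin{proof}
Since $0<\re(1-z)<2$, we have $\re\sigma(z)>0$ and $\re S(z)\succeq(1-\delta)Q\succeq\frac23Q$. Lemma \ref{lem:holo} provides $P(z)$. By uniqueness, $P(z)=\overline{P(\bar z)}$, so the coefficients are real.

Put $K(z)=\mathsf K(P(z))$ and $E(z)=M(P(z))+(R+H(P(z)))K$, and let $K^{(i)}$ and $E^{(i)}$ be their Taylor coefficients. Then $E(0)=0$ and \eqref{eq:rec3} holds. The definition of $\mathsf K$ and completion of squares give
\begin{align*}
&(R+H(P(z)))(K(z)-K)=-E(z),\\
&\cR(P(z))=\cL_{K,0}(P(z))+K^\top RK+E(z)^\top(K(z)-K).
\end{align*}
The coefficient of $z^i$ in the first identity gives \eqref{eq:rec4}. Insert the second identity into \eqref{eq:are}. The coefficient of $z^i$ then gives \eqref{eq:rec1}--\eqref{eq:rec2}; in particular, $\Lambda^{(i)}$ is symmetric. Equation \eqref{eq:rec1} has a unique solution by Lemma \ref{lem:complex}(a).
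\end{proof}

\begin{remark}
Every equation \eqref{eq:rec1} evaluates the same policy $u=KX$, $v=-\sigma PX$. Only the right-hand side changes, so one factorization serves for all $i$. For $\chi=0$, the matrix $V=P+P^{(1)}$ solves $\cL_{K,\sigma P}(V)+Q+K^\top RK+\sigma P^2=0$. This is the ordinary PI step, and the later terms are corrections of higher order.
\end{remark}

Algorithm \ref{alg1} sums the series until the residual is small. Each pass through its outer loop is called an \emph{iteration} and contains exactly one policy update. An iteration with $\chi=1$ is a \emph{discount update}.

\begin{algorithm}[H]
\caption{Matrix discount method for a known model}\label{alg1}
\textbf{Input:} $\alpha_0$, $\zeta>1$, and factors $2\le b_1\le b_2\le\cdots$\\
\textbf{Initialization:} $(P,\sigma,S)\leftarrow(P_0,\sigma_0,S_0)$ and $j\leftarrow0$\\
\While{$S\not\preceq(1+\delta)Q$ or $\sigma P^2\not\preceq\delta Q$}{
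$j\leftarrow j+1$ and $b\leftarrow b_j$\;
Set $\chi\leftarrow1$ if $S\preceq(1+\delta)Q$, and $\chi\leftarrow0$ otherwise\;
Define $\sigma_+$ and $S_+$ by \eqref{eq:target}\;
Policy update: $K\leftarrow\mathsf K(P)$\;
$\widehat P\leftarrow P$ and $k\leftarrow0$\;
\Repeat{$\widehat P\succ0$ and $\|\sigma_+\widehat P^2-\cR(\widehat P)-S_+\|\le\delta q/4$}{
$k\leftarrow k+1$\;
Compute $P^{(k)},E^{(k)},K^{(k)}$ from \eqref{eq:rec1}--\eqref{eq:rec4}\;
$\widehat P\leftarrow\widehat P+(1-1/b)^kP^{(k)}$\;
}
$P\leftarrow\widehat P$, $\sigma\leftarrow\sigma_+$, and then $S\leftarrow\sigma P^2-\cR(P)$\;
}
\textbf{Output:} $\mathsf K(P)$
\end{algorithm}

We first bound the length of the inner loop.

\begin{pro}\label{pro:inner}
Suppose that an iteration starts with $P\succ0$, $0<\sigma\le\sigma_0$ and $-\frac\delta2Q\preceq S-Q\preceq S_0$. Put $\eta=\sigma_0/\sigma_+$. Then its inner loop stops after at most $\lceil2b\ln(b\mu^{88}\eta^3)\rceil$ steps.
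\end{pro}

\begin{proof}
Let $z_*=1-1/b$ and $r=1-1/(2b)$. By Lemma \ref{lem:start}, for $|z|\le r$ we have
\[
\|S(z)\|\le3\|S_0\|\le6\mu^9,\qquad\re\sigma(z)\ge\frac{\sigma_+}2\ge\frac{3}{2\mu^3\eta}.
\]
Lemmas \ref{lem:taylor} and \ref{lem:complex}(c) give
\[
\|P(z)\|\le27\mu^{20}+\tfrac43\mu^4\eta\le\Pi:=\mu^{24}\eta\qquad(|z|\le r).
\]
Cauchy's estimate yields $\|P^{(i)}\|\le\Pi r^{-i}$. Since $z_*/r=1-1/(2b-1)$, the partial sum after $k$ steps satisfies
\[
\|\widehat P-P(z_*)\|\le\Pi\sum_{i>k}(z_*/r)^i\le2b\,\Pi\,e^{-k/(2b)}.
\]
If $k\ge2b\ln(b\mu^{88}\eta^3)=2b\ln(b\mu^{16}\Pi^3)$, this error is at most $2\mu^{-16}\Pi^{-2}\le\mu^{-4}$.

The matrix $P_+=P(z_*)$ lies in $\Sy^n_+$ and solves \eqref{eq:are} with the weights $(\sigma_+,S_+)$. Here $\sigma_+\le\mu^4$ and $S_+\succeq\frac23Q$. By Lemma \ref{lem:app} in the appendix, $\widehat P\succ0$ and
\[
\|\sigma_+\widehat P^2-\cR(\widehat P)-S_+\|\le\mu^{12}\Pi^2\cdot2\mu^{-16}\Pi^{-2}=2\mu^{-4}\le\tfrac14\mu^{-2}\le\tfrac14\delta q .\qedhere
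\]
\end{proof}

For $x\ge1$, let $N(x)$ be the least integer $N\ge0$ with $b_1b_2\cdots b_N\ge x$.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, Algorithm \ref{alg1} terminates and returns a stabilizer $K$ of $[A,C;B,D]$ with $P_K\preceq\zeta P^*$. It makes at most $N(4\kappa^2)$ discount updates and at most $N(\mu^{13})+N(4\kappa^2)$ iterations. Iteration $j$ solves at most
\begin{equation}\label{eq:kj}
\big\lceil2b_j\ln\big(64\,b_j^4\mu^{88}\kappa^6\big)\big\rceil
\end{equation}
Lyapunov equations, all with the same operator. In particular:
\begin{itemize}
\item[(a)] For $b_j=4j$, the number of discount updates is at most $\lceil\log_2(2\kappa)\rceil\le N_{\rm ZJ}$, and it is $O(\log\kappa/\log\log\kappa)$ as $\kappa\to\infty$. There are $O(L/\log L)$ iterations, each with $O(L^2)$ Lyapunov equations.
\item[(b)] For $b_j\equiv b$, there are $O(1+L/\log b)$ iterations, each with $O(b(L+\log b))$ Lyapunov equations. For $b=2$, the total number of Lyapunov equations is $O(L^2)$.
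\end{itemize}
\end{thm}

\begin{proof}
\emph{Errors do not accumulate.} Let $S_j$ be the value of $S$ after $j$ iterations. We claim that all iterations are well defined and that
\begin{equation}\label{eq:inv}
S_j=Q+\frac{S_0-Q}{b_1\cdots b_j}+\Delta_j,\qquad\|\Delta_j\|\le\frac{\delta q}2 .
\end{equation}
This holds for $j=0$. Suppose it holds for $j$. As $S_0\succeq Q$, we get $-\frac\delta2Q\preceq S_j-Q\preceq S_0$, so Proposition \ref{pro:inner} applies to the next iteration. The stopping rule of the inner loop then gives $P\succ0$ and $\|\Delta_{j+1}\|\le\frac12\|\Delta_j\|+\frac14\delta q\le\frac12\delta q$.

\emph{Iterations with $\chi=0$.} By \eqref{eq:inv}, $S_j\preceq(1+\delta)Q$ as soon as $b_1\cdots b_j\ge2\|S_0\|/(\delta q)$. This threshold is at most $4\mu^{11}\le\mu^{13}$. Moreover, $S_j-Q\preceq\delta Q$ implies $S_{j+1}-Q\preceq(\frac\delta2+\frac\delta4)Q$. So the iterations with $\chi=0$ come first, and there are at most $N(\mu^{13})$ of them.

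\emph{Discount updates.} Suppose that $S\preceq(1+\delta)Q$. By Lemma \ref{lem:complex}(d),
\begin{equation}\label{eq:Pbound}
P\preceq(1+\delta)P^* .
\end{equation}
We have $\sigma_0\le3\alpha_0^2/q$ and $\alpha_0\|P^*\|\le\frac32\delta q\kappa$. Using $\delta<1/3$, we obtain
\[
\sigma\|P\|^2\le\frac{\sigma}{\sigma_0}\cdot\frac{3}{q}\cdot\frac{16}9\,\alpha_0^2\|P^*\|^2
\le\frac\sigma{\sigma_0}\,12\delta^2q\kappa^2\le\frac{4\kappa^2\sigma}{\sigma_0}\,\delta q .
\]
The algorithm therefore stops once $\sigma_0/\sigma\ge4\kappa^2$. Because $(b_j)$ is nondecreasing, this takes at most $N(4\kappa^2)$ discount updates. It also follows that $\eta\le4\kappa^2b_j$ in every iteration that is executed. Proposition \ref{pro:inner} now gives \eqref{eq:kj}.

\emph{The output.} At termination, $\sigma P^2\preceq\delta Q$ and $S\succeq(1-\delta/2)Q$. With $K=\mathsf K(P)$ and $c=1-\frac32\delta\in(0,1)$,
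\[
\cL_{K,0}(P)+K^\top RK=\cR(P)=\sigma P^2-S\preceq-cQ .
\]
By Lemma \ref{lem:lyap}, $K$ is a stabilizer. Also $\cL_{K,0}(P-cP_K)\preceq0$, so $cP_K\preceq P$. Together with \eqref{eq:Pbound}, this gives
\[
P_K\preceq\frac{1+\delta}{1-\frac32\delta}P^*\preceq\frac1{1-3\delta}P^*=\zeta P^* .
\]

Finally, for $b_j=4j$ we have $b_1\cdots b_N=4^NN!$. Hence $N(4\kappa^2)\le\lceil\log_2(2\kappa)\rceil\le\lceil\kappa\rceil\le N_{\rm ZJ}$, and $N(x)=O(\log x/\log\log x)$ as $x\to\infty$. All factors that are used satisfy $b_j=O(L)$, so \eqref{eq:kj} is $O(L^2)$. This proves (a). Part (b) follows from $N(x)=\lceil\log_bx\rceil$ and \eqref{eq:kj}.
\end{proof}

\medskip\noindent\textbf{B. Unknown model}

We use the off-policy technique of adaptive dynamic programming \cite{JJ,Zhang23}. As in the model-free theorem of \cite{ZJ}, expectations are taken to be exact. Run the original system \eqref{eq:sys} on $[0,t_0]$ in $l$ experiments $(X_h,u_h)$, with square-integrable initial states and adapted square-integrable inputs. Record
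\[
\Xi_h=\E\big[X_h(t_0)X_h(t_0)^\top-X_h(0)X_h(0)^\top\big],\qquad
Z_h=\E\int_0^{t_0}\begin{bmatrix}X_h\\u_h\end{bmatrix}\begin{bmatrix}X_h\\u_h\end{bmatrix}^\top dt .
\]
We impose a rank condition of the kind used in those papers.

\begin{assum}\label{ass:rank}
The matrices $Z_1,\dots,Z_l$ span $\Sy^{n+m}$.
\end{assum}

For $V\in\Sy^n$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\Tr(V\Xi_h)=\Tr(\cG(V)Z_h),\qquad
\cG(V):=\begin{bmatrix}A^\top V+VA+C^\top VC&M(V)^\top\\M(V)&H(V)\end{bmatrix}.
\end{equation}
The next lemma shows that the fictitious input never has to be applied to the plant.

\begin{lem}\label{lem:data}
Let Assumption \ref{ass:rank} hold, let $P,\sigma,K$ be as in Lemma \ref{lem:taylor}, and let $\Lambda\in\Sy^n$. Consider the linear equations
\begin{equation}\label{eq:adp}
\Tr(V\Xi_h)=\Tr\left(\begin{bmatrix}\sigma(PV+VP)-K^\top M-M^\top K-K^\top HK-\Lambda&M^\top\\M&H\end{bmatrix}Z_h\right),
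\end{equation}
$1\le h\le l$, for $(V,M,H)\in\Sy^n\times\mathbb R^{m\times n}\times\Sy^m$. They have exactly one solution. It is characterized by $\cL_{K,\sigma P}(V)+\Lambda=0$, $M=M(V)$ and $H=H(V)$, and the block matrix in \eqref{eq:adp} then equals $\cG(V)$.
\end{lem}

\begin{proof}
By \eqref{eq:ito} and Assumption \ref{ass:rank}, the equations hold if and only if the block matrix equals $\cG(V)$. The second block row says that $M=M(V)$ and $H=H(V)$. The upper left block then says that $\cL_{K,\sigma P}(V)+\Lambda=0$. This equation has a unique solution by Lemma \ref{lem:complex}(a).
\end{proof}

The coefficient matrix of \eqref{eq:adp} does not depend on $\Lambda$, so again one factorization per iteration suffices.

\begin{algorithm}[H]
\caption{Model-free matrix discount method}\label{alg2}
\textbf{Input:} $(\Xi_h,Z_h)_{h\le l}$, $\zeta>1$, and factors $2\le b_1\le b_2\le\cdots$\\
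Solve \eqref{eq:ito} with $V=I$ for $\cG(I)$\;
Choose $\alpha_0>0$ such that the upper left block of $\cG(I)$ is $\preceq2\alpha_0I$\;
Run Algorithm \ref{alg1}. Obtain $P^{(i)}$ and $\cG(P^{(i)})$ from \eqref{eq:adp} with $\Lambda=\Lambda^{(i)}$, and obtain $\cG(P_0)$ and $\cG(\widehat P)$ by linearity\;
\end{algorithm}

\begin{thm}\label{thm:free}
Suppose that \eqref{eq:sys} is stabilizable and that Assumption \ref{ass:rank} holds. Then Algorithm \ref{alg2} produces the same iterates as Algorithm \ref{alg1} with the chosen $\alpha_0$, and all conclusions of Theorem \ref{thm:main} hold for it.
\end{thm}

\begin{proof}
By Assumption \ref{ass:rank}, \eqref{eq:ito} determines $\cG(I)$. Its upper left block is $A+A^\top+C^\top C$, so the chosen $\alpha_0$ satisfies Assumption \ref{ass}. Apart from \eqref{eq:rec1}, Algorithm \ref{alg1} uses the system matrices only through the blocks of $\cG(P)$, $\cG(P^{(i)})$ and $\cG(\widehat P)$. By Lemma \ref{lem:data} and induction, Algorithm \ref{alg2} computes these matrices and the solutions of \eqref{eq:rec1} exactly.
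\end{proof}

\section{Examples and a lower bound}\label{sec4}

\noindent\textbf{A. The scalar discount rule}

The linear growth in \eqref{eq:NZJ} is a property of the algorithm of \cite{ZJ}, and not only of its analysis. Fix $\zeta$, and take $n=m=1$, $A=1$, $B=\varepsilon\in(0,1)$, $C=D=0$, $Q=R=\Sigma_0=1$ and $\alpha_0=2$. With scalar discount $\alpha$ and $a=1-\alpha$, the optimal cost is $(a+\sqrt{a^2+\varepsilon^2})/\varepsilon^2$. This is at least $\varepsilon^{-2}$ for $\alpha\le1/2$. As $\varepsilon\to0$, $\kappa$ has order $\varepsilon^{-2}$ and $\mu$ stays bounded.

The rule of \cite{ZJ} lowers $\alpha$ by $(\zeta-1)/(2\zeta J)$, where $J$ is the current discounted cost. By \cite[Lemma 3.2]{ZJ}, the cost of the current gain stays at most $\zeta J$ along this step. A step that ends at or below $1/2$ therefore has $J\ge\varepsilon^{-2}/\zeta$, and its length is at most $(\zeta-1)\varepsilon^2/2$. So the rule makes at least $1/((\zeta-1)\varepsilon^2)$ updates. On the same system, Algorithm \ref{alg1} with $b_j=4j$ makes $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ iterations as $\varepsilon\to0$.

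\medskip\noindent\textbf{B. Systems that are hard for every rational method}

A controllable deterministic system can be stabilized by solving one Lyapunov equation, by the method of Bass (see \cite{Arm}). We show that there is no such formula under multiplicative noise.

A \emph{rational map of degree at most $d$} has the form $(f_1/f_0,\dots,f_s/f_0)$, where the $f_i$ are real polynomials of total degree at most $d$. The numbers of inputs and outputs are unrestricted.

\begin{defi}\label{def:method}
Let $d\ge2$ be an integer. A rational method of degree $d$ works on a list of real numbers. Initially the list contains the entries of $A,B,C,D$ and any numbers that depend only on $Q,R,\Sigma_0,\alpha_0,\zeta$. In each round the method applies to the list one of at most $d$ rational maps of degree at most $d$. The available maps depend only on $n$, $m$ and the earlier choices. Some of them are marked as final, and the value of a final map is the output gain. The choice may depend on the problem instance in an arbitrary way, provided that the chosen denominator does not vanish.
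\end{defi}

Stopping tests and comparisons, including those based on eigenvalues, are thus free. By Cramer's rule, a Lyapunov equation or a policy update takes $O(1)$ rounds of degree $O(n^2+m)$. In particular, the model-based algorithm of \cite{ZJ} is a method of this kind.

Fix $\ell\ge1$ and $\theta\in[-2,2]$. The system $\mathcal S_\ell(\theta)$ has the $n=4\ell+1$ states $x_i,y_i,\hat x_i,\hat y_i$ $(0\le i<\ell)$ and $x_\ell$, and the $m=\ell+1$ inputs $u_0,\dots,u_\ell$. With the convention $y_\ell:=u_\ell$, its equations are
\begin{equation}\label{eq:hard}
\begin{aligned}
dx_i&=(\hat x_i-x_i)\,dt+13x_{i+1}\,dW,&\quad d\hat x_i&=-\hat x_i\,dt+13u_i\,dW,\\
dy_i&=(\hat y_i-y_i)\,dt+13u_i\,dW,& d\hat y_i&=-\hat y_i\,dt+13(y_{i+1}+2x_{i+1})\,dW,\\
dx_\ell&=-x_\ell\,dt+13(y_0-\theta x_0)\,dW.
\end{aligned}
\end{equation}
Only one entry of $C$ depends on $\theta$, and $B=0$. Row and column sums give $\|A\|\le2$, $\|C\|\le39$ and $\|D\|\le26$. Also $A+A^\top\preceq-I$. We take $Q$, $R$ and $\Sigma_0$ to be identity matrices, $\zeta=2$ and $\alpha_0=800$. Then the inequality in Assumption \ref{ass} holds, and $\mu=800$.

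Define $t_0=\theta$ and $t_{i+1}=t_i^2-2$. If $\theta=2\cos\varphi$, then $t_i=2\cos(2^i\varphi)$. Hence $|t_i|\le2$, and $\theta\mapsto t_\ell(\theta)$ maps each of $2^\ell$ disjoint open subintervals of $[-2,2]$ onto $(-2,2)$. The point of the construction is that every stabilizer determines $t_\ell(\theta)$ to high accuracy.

\begin{lem}\label{lem:hard}
\begin{itemize}
\item[(a)] For every $\theta\in[-2,2]$, the system $\mathcal S_\ell(\theta)$ is stabilizable and $L\le20\ell+30$.
\item[(b)] Let $K$ be any stabilizer of $\mathcal S_\ell(\theta)$. Start the closed loop from $x_\ell=1$ with all other states zero, and put
\[
\rho(K,\theta)=\frac{\E\int_0^\infty u_\ell x_\ell\,dt}{\E\int_0^\infty x_\ell^2\,dt}.
\]
Then the denominator is positive and $|\rho(K,\theta)-t_\ell(\theta)|\le2^{-\ell}$.
\end{itemize}
\end{lem}

\begin{proof}
Put $e_i=y_i-t_ix_i$ for $i\le\ell$. For $i<\ell$, put $f_i=\hat y_i-t_i\hat x_i$ and $w_i=u_i-t_ix_{i+1}$. Since $t_{i+1}=t_i^2-2$, the equations \eqref{eq:hard} give
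\begin{equation}\label{eq:defect}
\begin{aligned}
de_i&=(f_i-e_i)\,dt+13w_i\,dW,\qquad df_i=-f_i\,dt+13(e_{i+1}-t_iw_i)\,dW\qquad(i<\ell),\\
dx_\ell&=-x_\ell\,dt+13e_0\,dW .
\end{aligned}
\end{equation}

(a) Use the feedback $u_i=t_ix_{i+1}$ for $i<\ell$ and $u_\ell=t_\ell x_\ell$. Then $w_i=0$ and $e_\ell=0$. Let $\xi_1,\dots,\xi_{2\ell+1}$ be the blocks
\[
(e_{\ell-1},f_{\ell-1}),\dots,(e_0,f_0),\quad x_\ell,\quad(x_{\ell-1},\hat x_{\ell-1}),\dots,(x_0,\hat x_0).
\]
They form a coordinate vector $\xi$ with $|\xi|\le3|X|$, $|X|\le3|\xi|$ and $|u|^2\le8|\xi|^2$. The drift of each block involves only that block, and its diffusion involves only the preceding one. With $\xi_0=0$ and $5\cdot13^2=845$, we find
\[
\tfrac{d}{dt}\E|\xi_s|^2\le-\E|\xi_s|^2+845\,\E|\xi_{s-1}|^2 .
\]
So $U=\sum_s846^{2\ell+1-s}|\xi_s|^2$ satisfies $\frac d{dt}\E U\le-\E|\xi|^2$. Thus the feedback is stabilizing, and $\E\int_0^\infty|\xi|^2dt\le846^{2\ell}\,\E|\xi(0)|^2$. It follows that $\|P^*\|\le17\cdot9\cdot846^{2\ell}\le2^{20\ell+8}$. Therefore $\kappa\le3200\cdot2^{20\ell+8}\le2^{20\ell+20}$, and $\mu<2^{10}$.

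(b) Write $\|g\|_*^2=\E\int_0^\infty g^2dt$, and let $\Phi(e,f)=\frac14[e^2+(e+f)^2]$. The derivative of $\Phi$ along $\dot e=f-e$, $\dot f=-f$ is $-e^2$. For $i<\ell$ we have $e_i(0)=f_i(0)=0$, so It\^o's formula and \eqref{eq:defect} give
\[
\|e_i\|_*^2=169\,\E\int_0^\infty\Phi(w_i,\,e_{i+1}-t_iw_i)\,dt .
\]
Put $g=e_{i+1}+(1-t_i)w_i$. The integrand equals $\frac14(w_i^2+g^2)$, while
\[
e_{i+1}^2=(g+(t_i-1)w_i)^2\le10(g^2+w_i^2).
\]
Hence $\|e_i\|_*^2\ge\frac{169}{40}\|e_{i+1}\|_*^2\ge4\|e_{i+1}\|_*^2$. The last equation of \eqref{eq:defect} gives $2\|x_\ell\|_*^2=1+169\|e_0\|_*^2$. Consequently $\|x_\ell\|_*>0$ and
\[
\|u_\ell-t_\ell x_\ell\|_*=\|e_\ell\|_*\le2^{-\ell}\|e_0\|_*\le2^{-\ell}\|x_\ell\|_* .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that a rational method of degree $d$ returns a stabilizer of $\mathcal S_\ell(\theta)$ within $T$ rounds for every $\theta\in[-2,2]$. Then, with $n=4\ell+1$,
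\[
T\ge\frac{\ell-\log_2(10n^2)}{3\log_2d}.
\]
\end{thm}

\begin{proof}
Put $\nu=d^T$. We must show that $2^\ell\le10n^2\nu^3$, so we may assume $\nu<2^\ell$. There are at most $\nu$ sequences of choices that end with a final map within $T$ rounds. We call them paths.

Fix a path $\pi$ that is followed for some $\theta$. The initial list is affine in $\theta$. A rational map of degree at most $d$, written in homogeneous form, multiplies the degree of a list with a common denominator by at most $d$. So the output along $\pi$ is $K(\theta)=\widetilde K(\theta)/p(\theta)$, where $p$ and the entries of $\widetilde K$ are polynomials of degree at most $\nu$. Moreover, $p(\theta)\ne0$ whenever $\theta$ follows $\pi$.

For such $\theta$, let $X$ be the trajectory in Lemma \ref{lem:hard}(b). The matrix $Y=\E\int_0^\infty XX^\top dt$ solves
\[
AY+YA^\top+(C+DK)Y(C+DK)^\top+X(0)X(0)^\top=0 .
\]
The operator on the left is the adjoint of $\cL_{K,0}$, so it is invertible on $\Sy^n$. After multiplication by $p^2$, this is a linear system of order at most $n^2$ whose coefficients are polynomials in $\theta$ of degree at most $2\nu+2\le4\nu$. Now $\rho$ is an entry of $KY$ divided by an entry of $Y$. By Cramer's rule, there are polynomials $\phi_\pi,\psi_\pi$ of degree at most $5n^2\nu$ such that, whenever $\theta$ follows $\pi$,
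\begin{equation}\label{eq:approx}
\psi_\pi(\theta)\ne0,\qquad\Big|\frac{\phi_\pi(\theta)}{\psi_\pi(\theta)}-t_\ell(\theta)\Big|\le2^{-\ell}<\frac1\nu .
\end{equation}

Let $c_s=-1+2s/\nu$ for $0\le s\le\nu$. Let $\mathcal P$ be the set of all nonzero polynomials among
\[
\psi_\pi,\qquad\phi_\pi-(c_s+1/\nu)\psi_\pi\quad(0\le s<\nu),
\]
where $\pi$ ranges over the paths that are followed. Together these polynomials have at most $\nu(\nu+1)\cdot5n^2\nu\le10n^2\nu^3$ zeros.

Consider one of the $2^\ell$ disjoint intervals that $t_\ell$ maps onto $(-2,2)$. It contains $\nu+1$ points at which $t_\ell$ takes the values $c_0,\dots,c_\nu$. Two of these points, with values $c_s<c_{s'}$, follow the same path $\pi$. By \eqref{eq:approx}, the quotient $\phi_\pi/\psi_\pi$ is below $c_s+1/\nu$ at the first point and above it at the second. So $\psi_\pi$ or $\phi_\pi-(c_s+1/\nu)\psi_\pi$ vanishes between them, and neither is the zero polynomial. Each of the $2^\ell$ intervals thus contains a zero of a member of $\mathcal P$, and $2^\ell\le10n^2\nu^3$.
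\end{proof}

\begin{cor}\label{cor:tight}
There is an absolute constant $L_0$ with the following property. Let $\bar L\ge L_0$ and $d\ge\bar L^4$. Consider all instances that satisfy Assumption \ref{ass}, $L\le\bar L$ and $n,m\le d^{1/4}$. The least worst-case number of rounds in which a rational method of degree $d$ stabilizes these instances is
\[
\Theta\big(1+\bar L/\log d\big).
\]
Algorithm \ref{alg1} with $b_j\equiv d^{1/4}$ attains this order.
\end{cor}

\begin{proof}
For the lower bound take $\ell=\lfloor(\bar L-30)/20\rfloor$. By Lemma \ref{lem:hard}(a), the systems $\mathcal S_\ell(\theta)$ belong to the class. Theorem \ref{thm:lower} gives $T=\Omega(\bar L/\log d)$, and also $T\ge1$.

For the upper bound, write an iteration of Algorithm \ref{alg1} as three rounds. The first appends $(R+H(P))^{-1}$, $K$ and $S$ to the list, or outputs $K$ if the algorithm stops. It has degree $O(m)$. The second appends the matrix of $\cL_{K,\sigma P}^{-1}$ and has degree $O(n^2)$. By induction on \eqref{eq:rec1}--\eqref{eq:rec4}, the entries of $P^{(i)}$ and $K^{(i)}$, $i\ge1$, are polynomials of degree at most $8(2i-1)$ in the enlarged list. The third round chooses $\chi$ and the stopping index $k$, and computes $\widehat P$ and $\sigma_+$. If $k\le\bar k$, it has $2\bar k$ alternatives and degree $O(\bar k)$.

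For $b=d^{1/4}$, Theorem \ref{thm:main}(b) gives $O(1+\bar L/\log d)$ iterations and allows $\bar k=O(d^{1/2})$. All degrees and numbers of alternatives are then $O(d^{1/2})$. This is at most $d$ when $L_0$ is large enough.
\end{proof}

The same count shows that Algorithm \ref{alg1} with $b_j=4j$ is a rational method of degree $O(\bar L^2)$ on instances with $L,n,m\le\bar L$. By Theorem \ref{thm:lower}, no rational method whose degree is a fixed power of $\bar L$ can stabilize all these instances in $o(\bar L/\log\bar L)$ rounds. In this sense the iteration count in Theorem \ref{thm:main}(a) is optimal.

\section{Conclusion}

A matrix discount combined with power series continuation reduces the number of discount updates from order $\kappa$ to $O(\log\kappa/\log\log\kappa)$, and it comes with an explicit bound on the work between updates. The resulting number of policy updates, $O(L/\log L)$, has the optimal order among rational methods of polynomial degree.

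Three questions remain open. The lower bound uses systems whose dimension grows with $L$, so it does not settle the case of fixed dimension. We have not shown that the total of $O(L^2)$ Lyapunov equations in Theorem \ref{thm:main}(b) is optimal. Finally, our results assume exact arithmetic and exact expectations, and the effect of rounding and sampling errors has still to be analyzed.

\appendix
\renewcommand{\appendixname}{}

\section{A helpful lemma}

\begin{lem}\label{lem:app}
Let $P_+\in\Sy^n_+$ solve \eqref{eq:are} with real weights $0<\sigma_+\le\mu^4$ and $S_+\succeq\frac23Q$. Let $\Pi\ge\max\{1,\|P_+\|\}$. If $V\in\Sy^n$ and $\|V-P_+\|\le\mu^{-4}$, then $V\succ0$ and
\[
\|\sigma_+V^2-\cR(V)-S_+\|\le\mu^{12}\Pi^2\|V-P_+\| .
\]
\end{lem}

\begin{proof}
Let $x$ be a unit eigenvector of $P_+$ for $\lambda=\lambda_1(P_+)$. Then
\[
x^\top\cR(P_+)x=\min_u\big[2\lambda x^\top(Ax+Bu)+(Cx+Du)^\top P_+(Cx+Du)+u^\top Ru\big]\ge-2\mu\lambda-\mu^3\lambda^2,
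\]
where the inequality follows by dropping the middle term. By \eqref{eq:are},
\[
\tfrac23\mu^{-1}\le x^\top S_+x\le(\mu^4+\mu^3)\lambda^2+2\mu\lambda .
\]
If $\lambda\le\mu^{-4}$, the right side is at most $(\frac1{27}+\frac1{81}+\frac29)\mu^{-1}$, a contradiction. So $\lambda>\mu^{-4}$, and every $V$ in the stated ball is positive definite.

On this ball, $\|V\|\le2\Pi$ and $\|\mathsf K(V)\|\le\mu\cdot\frac43\mu^2\cdot2\Pi\le\mu^4\Pi$. Hence both $A+B\mathsf K(V)-\sigma_+V$ and $C+D\mathsf K(V)$ have norm at most $2\mu^5\Pi$. By \eqref{eq:der}, the derivative of $V\mapsto\sigma_+V^2-\cR(V)$ has norm at most $4\mu^5\Pi+4\mu^{10}\Pi^2\le\mu^{12}\Pi^2$. The mean value inequality gives the claim.
\end{proof}

\end{document}
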